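# Sharp Lower Bounds for the Adjusted Standard-deviatile without Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regularly varying risk with index $0<\gamma<1/2$, Chen, Mao and Yang showed that the adjusted standard-deviatile is asymptotically proportional to the Value-at-Risk (VaR), and exceeds it when $\gamma>\gamma^*\approx0.2135$. We determine how much of this ranking survives without regular variation. Risks are assumed to have finite variance and to be unbounded above, and sets of levels are measured by their lower logarithmic density. First, if the quantiles grow like $(1-\tau)^{-\gamma+o(1)}$ with $\gamma^*\le\gamma\le1/2$, then the least possible density of the levels at which the deviatile exceeds VaR is exactly $(\gamma-\gamma^*)/(1/2-\gamma^*)$. An analogous formula holds for the Expected Shortfall. Next, with no condition on the growth of the quantiles, the deviatile must exceed $c$ times VaR on a set of positive density if and only if $c<c_0\approx0.8967$. As $c\uparrow c_0$, the least possible density is asymptotic to $K\{\log(c_0/c)\}^{3/4}$, with an explicit constant $K\approx6.06$. Finally, the first bound carries over to the sample deviatile of independent or geometrically $\beta$-mixing observations.

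## 1 Introduction

Minimizing an expected loss produces two risk measures, the minimizer and the minimum. For the asymmetric quadratic loss, these are the expectile $e_\tau$ of Newey and Powell (1987) and its Bayes risk, the variantile of Frongillo and Kash (2021). Since the variantile vanishes as $\tau\uparrow1$, Chen, Mao and Yang (2024) rescaled it to the *adjusted standard-deviatile*, or *deviatile*,
$$
dev_\tau=\min_{x\in\mathbb R}\Big(\frac{\tau}{1-\tau}E(X-x)_+^2+E(X-x)_-^2\Big)^{1/2}.
$$
Write $q_\tau$ for the Value-at-Risk (VaR) of $X$ and $\mathrm{ES}_\tau=(1-\tau)^{-1}\int_\tau^1q_s\,ds$ for its Expected Shortfall (ES). For a regularly varying tail quantile function with index $\gamma\in(0,1/2)$, they proved that
$$
dev_\tau\sim\beta_\gamma q_\tau\sim\frac{e_\tau}{\sqrt{1-2\gamma}},\qquad \beta_\gamma=\frac{(\gamma^{-1}-1)^{-\gamma}}{\sqrt{1-2\gamma}},\qquad\tau\uparrow1. \tag{1}
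$$
Their estimators and their extrapolation to extreme levels rest on (1). So does their ranking of risk measures: the deviatile eventually exceeds VaR if $\gamma>\gamma^*$, where $\gamma^*\approx0.2135$ solves $\beta_\gamma=1$.

Asymptotic comparisons with VaR are available for many risk measures under regular variation; see, for example, Bellini et al. (2014), Daouia et al. (2018), Barczy et al. (2023) and Li and Wang (2023). Distribution-free bounds at a single level are known between expectiles and ES; see Tadese and Drapeau (2020) and Lakshmanan and Pichler (2023). We know of no earlier comparison of the deviatile with VaR beyond regular variation.

An example shows what can go wrong. Let $\xi$ be standard exponential and $X=\exp(\gamma\lfloor\sqrt\xi\rfloor^2)$ with $0<\gamma<1/2$. Then $q_\tau=(1-\tau)^{-\gamma+o(1)}$, as for a Pareto risk. Yet $dev_\tau/q_\tau$ has lower limit $1/\sqrt2$ and upper limit $\infty$ (see the Appendix). The weight of the tail therefore does not decide the ranking at every high level, and the question is at how many levels it does.

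In this paper we answer that question exactly, for both VaR and ES. We also find the largest constant $c_0$ such that $\limsup dev_\tau/q_\tau\ge c_0$ for every risk that has finite variance and is unbounded above. For $c$ just below $c_0$, we obtain the exact asymptotics of the least share of levels with $dev_\tau>cq_\tau$. The risks that asymptotically achieve it are not regularly varying: their quantile functions oscillate slowly and have rare, small jumps.

The form of our density bound is borrowed from the $\cos\pi\rho$ theorem for entire functions, whose density version is due to Barry (1963) and was shown to be sharp by Hayman (1970). Integrating the kernel of a linear convolution inequality, as we do in the proofs of Theorems 1 and 2, is a standard device of that theory; see Essén (1975) and Drasin and Shea (1976). The deviatile is not a linear transform of the quantile function. Our starting point is that its square is a convex functional of the *squared* quantile function, and that the supporting linear functionals are precise enough to give the exact density.

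Section 2 introduces orders and logarithmic densities. Section 3 states the lower bounds and their sharpness, Section 4 treats the sample deviatile, and Section 5 concludes. The Appendix contains the proofs.

## 2 Preliminaries on Order and Logarithmic Density

Let $\mathcal X$ be the class of risks that are unbounded above and satisfy $EX^2<\infty$. Put $t(\tau)=-\log(1-\tau)$.

**Definition 1.** The lower and upper orders of $X\in\mathcal X$ are
$$
\underline\gamma=\liminf_{\tau\uparrow1}\frac{\log q_\tau}{t(\tau)},\qquad\overline\gamma=\limsup_{\tau\uparrow1}\frac{\log q_\tau}{t(\tau)}.
$$
If both equal $\gamma$, we say that $X$ has order $\gamma$.

We always have $0\le\underline\gamma\le\overline\gamma\le1/2$, and $EX_+^r=\infty$ implies $\overline\gamma\ge1/r$. A regularly varying risk with index $\gamma$ has order $\gamma$.

**Definition 2.** For a Borel set $A\subset(0,1)$, let $\Lambda(A)=\int_A(1-s)^{-1}ds$. The lower and upper logarithmic densities $\underline{\mathrm{dens}}\,A$ and $\overline{\mathrm{dens}}\,A$ are the lower and upper limits of $\Lambda(A\cap(0,\tau))/t(\tau)$ as $\tau\uparrow1$.

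Thus the ranges $(0.9,0.99)$, $(0.99,0.999),\dots$ receive equal weight. We study the sets
$$
A_c=\{\tau:dev_\tau>c\,q_\tau\},\qquad A_c^{\rm ES}=\{\tau:dev_\tau>c\,\mathrm{ES}_\tau\}.
$$

The derivative of $\log\beta_\gamma$ is
$$
m(\gamma)=-\log(\gamma^{-1}-1)+\frac1{1-\gamma}+\frac1{1-2\gamma},
$$
and $m'>0$. Hence $\beta_\gamma$ decreases from $1$ to its minimum $c_0\approx0.8967$, reached at the zero $\gamma_0\approx0.0897$ of $m$, and then increases to $\infty$. On $[\gamma^*,1/2)$, the function $(1-\gamma)\beta_\gamma$ has a positive derivative and increases from $1-\gamma^*$ to $\infty$. It equals $1$ at $\gamma\approx0.3655$.

## 3 Lower Bounds for the Deviatile

### 3.1 The first-order expansion

After averaging over levels, the relation with VaR in (1) survives as an inequality, and the relation with the expectile survives as an identity.

**Theorem 1.** *Assume that $X\in\mathcal X$ has order $\gamma\in(0,1/2)$, and let $q_{\tau_0}>0$. Then*
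$$
\liminf_{\tau\uparrow1}\frac1{t(\tau)}\int_{\tau_0}^\tau\log\frac{dev_s}{q_s}\,\Lambda(ds)\ge\log\beta_\gamma,\qquad
\lim_{\tau\uparrow1}\frac1{t(\tau)}\int_{\tau_0}^\tau\frac{e_s^2}{dev_s^2}\,\Lambda(ds)=1-2\gamma .
$$
*Moreover, $\underline{\mathrm{dens}}\,A_c>0$ for every $c<\beta_\gamma$. For a suitably shifted Pareto risk, the first relation is an equality and $A_{\beta_\gamma}$ contains no level close to $1$.*

### 3.2 The ranking against VaR and ES

We consider two cases, each of which specifies a set $A$ and an index $\kappa$.

**(a)** $c\ge0.9$, $A=A_c$, and $\kappa\in(\gamma_0,1/2)$ solves $\beta_\kappa=c$.

**(b)** $c>1-\gamma^*$, $A=A^{\rm ES}_c$, and $\kappa\in(\gamma^*,1/2)$ solves $(1-\kappa)\beta_\kappa=c$.

The main tool is an extrapolation inequality that holds at all levels.

**Theorem 2.** *In cases (a) and (b), there is a constant $C$ depending only on $c$ such that, for every $X$ with $EX^2<\infty$ and all $0<\tau<p<1$,*
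$$
dev_p\le C\,\big(dev_\tau+\|X\|_2\big)\Big(\frac{1-\tau}{1-p}\Big)^{\kappa}\exp\Big\{\Big(\frac12-\kappa\Big)\Lambda\big(A\cap(\tau,p)\big)\Big\}. \tag{2}
$$

The power in (2) is the extrapolation factor of Chen, Mao and Yang (2024). Up to a constant, it remains an upper bound under the one-sided condition $dev_s\le\beta_\kappa q_s$. The last factor accounts for the levels at which that condition fails.

**Theorem 3.** *In cases (a) and (b), every $X\in\mathcal X$ satisfies*
$$
\underline{\mathrm{dens}}\,A\ge\frac{\underline\gamma-\kappa}{1/2-\kappa},\qquad\overline{\mathrm{dens}}\,A\ge\frac{\overline\gamma-\kappa}{1/2-\kappa}.
$$
*For every $\gamma\in[\kappa,1/2]$, both bounds are attained by a continuously distributed $X\in\mathcal X$ of order $\gamma$.*

Table 1 evaluates the bound for $c=1$. Its zero entries are attained by Pareto risks. Under regular variation, every positive entry would be $1$.

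| Order $\gamma$ | $1/4$ | $1/3$ | $0.40$ | $0.45$ | $1/2$ |
|---|---|---|---|---|---|
| $dev_\tau>q_\tau$ | 0.13 | 0.42 | 0.65 | 0.83 | 1 |
| $dev_\tau>\mathrm{ES}_\tau$ | 0 | 0 | 0.26 | 0.63 | 1 |

*Table 1: Least logarithmic density of the levels at which each ranking holds.*

Taking $c=1$ in Theorems 2 and 3 also links the ranking to moments.

**Corollary 1.** *Let $X\in\mathcal X$. If $dev_\tau\le q_\tau$ for all $\tau$ close to $1$, then $\Pr(X>x)=O(x^{-1/\gamma^*})$, where $1/\gamma^*\approx4.68$. If $EX_+^r=\infty$, then $\overline{\mathrm{dens}}\,A_1\ge(1/r-\gamma^*)/(1/2-\gamma^*)$.*

The shifted Pareto risk of Theorem 1 shows that the exponent $1/\gamma^*$ is optimal.

### 3.3 The critical ratio

We now drop all conditions on the order and consider
$$
\Delta(c)=\inf_{X\in\mathcal X}\underline{\mathrm{dens}}\,A_c .
$$

**Theorem 4.** *We have $\Delta(c)>0$ if and only if $c<c_0$. As $c\uparrow c_0$,*
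$$
\Delta(c)\sim K\Big(\log\frac{c_0}{c}\Big)^{3/4},\qquad
K=\frac{\{2m'(\gamma_0)\}^{1/4}}{\sigma\sqrt{\gamma_0}}\,\min_{0<\theta<\pi/2}\frac{\sqrt{\tan\theta}}{\theta}\approx6.06,
$$
*where $\sigma^2=(1-\gamma_0)^{-2}+(1-2\gamma_0)^{-2}$.*

The exponent can be understood as follows. Let $\varepsilon=\log(c_0/c)$. While $dev_\tau\le cq_\tau$, the local tail index must keep falling. After a stretch of $\Lambda$-length of order $\varepsilon^{-1/2}$, it has to be raised again by an amount of order $\varepsilon^{1/2}$. A short exceptional interval of length $\ell$ raises it by only $O(\ell^2)$. Hence $\ell$ is of order $\varepsilon^{1/4}$, and the density is of order $\varepsilon^{3/4}$.

**Remark 1.** The restriction $c\ge0.9$ in case (a) cannot be relaxed to $c>c_0\approx0.8967$. The construction for Theorem 4 gives counterexamples to the bounds of Theorem 3 for all $c>c_0$ sufficiently close to $c_0$.

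## 4 Estimation

The estimator $\beta_{\widehat\gamma}\widehat q_\tau$ of Chen, Mao and Yang (2024) has (1) built into it, so its position relative to $\widehat q_\tau$ is determined by $\widehat\gamma$. To observe the ranking itself, one can use the deviatile $\widetilde{dev}_\tau$ and the quantile $\widehat q_\tau$ of the empirical distribution of $X_1,\dots,X_n$. Define
$$
\widehat\delta_n=\frac{1}{\log n}\,\Lambda\big\{\tau<1-1/n:\ \widetilde{dev}_\tau>c\,\widehat q_\tau\big\}.
$$
Since Theorem 2 applies to every empirical distribution, we obtain a sample version of Theorem 3.

**Theorem 5.** *Let $c$ and $\kappa$ be as in case (a), let $\gamma\in[\kappa,1/2]$, and put $\delta=(\gamma-\kappa)/(1/2-\kappa)$. Assume that $X_1,X_2,\dots$ is stationary and $\beta$-mixing with geometrically decaying coefficients, and that $X_1\in\mathcal X$ has order $\gamma$. Then $\liminf_n\widehat\delta_n\ge\delta$ almost surely. For independent copies of the risk constructed for Theorem 3, $\widehat\delta_n\to\delta$ in probability.*

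## 5 Conclusion

For risks of order $\gamma\in(0,1/2)$, the constant $\beta_\gamma$ remains a sharp lower bound for the geometric mean of $dev_\tau/q_\tau$. The ranking of the deviatile above VaR or ES survives on a share of levels that we have determined exactly. Near the smallest value $c_0$ of $\beta_\gamma$, this linear formula fails, and the least share over all risks in $\mathcal X$ follows a power law with exponent $3/4$. We have not determined $\Delta(c)$ for fixed $c\in[1/\sqrt2,c_0)$, nor the exact range of $c<0.9$ for which Theorem 3 holds for VaR.

## Appendix

We identify a level $\tau$ with $t=t(\tau)$, so that $\Lambda$ becomes Lebesgue measure $|\cdot|$. Let $Q(t)$ be the right-continuous version of $\max(q_\tau,0)$, with $Q(t)=0$ for $t<0$. Put $N=\|X\|_2$ and
$$
D(t)^2=\min_{x\ge0}\Big\{x^2+\int_{\mathbb R}(Q(t+s)-x)_+^2e^{-s}ds\Big\},\qquad M(t)=\int_0^\infty Q(t+s)^2e^{-s}ds. \tag{3}
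$$
The first integral equals $e^tE(X-x)_+^2$. The constant $C$ may change from line to line, and $\asymp$ means that a ratio lies between two positive constants.

**Lemma 1.** *If $EX^2<\infty$, then $|dev_\tau-D(t)|\le\sqrt2N$ and $Q^2/2\le M/2\le D^2\le M$. Moreover, $D(t)^2$ is a nondecreasing concave function of $e^t$, and $D(t+u)\le e^{u/2}D(t)$ for $u\ge0$.*

*Proof.* For $x\ge0$, the vectors
$$
\big(\sqrt{e^t-1}\,\|(X-x)_+\|_2,\ \|(X-x)_-\|_2\big)\quad\text{and}\quad\big(e^{t/2}\|(X-x)_+\|_2,\ x\big)
$$
differ by at most $N$ in each coordinate. For $x<0$, the first vector has length at least $\sqrt{e^t-1}\,\|X_+\|_2\ge D(t)-N$. Minimizing the lengths gives the first claim. Next, $D^2\ge M/2$ because $x^2+(y-x)_+^2\ge y^2/2$ for $x,y\ge0$, and the choice $x=Q(t)$ gives $D^2\le M$. Finally, $D^2$ is a minimum of affine functions of $e^t$ with nonnegative coefficients. ∎

For $X\in\mathcal X$, it follows that $dev_\tau\sim D(t)$. Thus, if $c'>c>0$, the open set $\{D>c'Q\}$ is eventually contained in $A_c$.

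In the example of the Introduction, the choice $x=Q(j^2)/2$ and Lemma 1 give $D(j^2)\sim Q(j^2)/\sqrt2$, while $Q(j^2)/Q(j^2-)\to\infty$. This yields the two limits stated there.

For $0<\kappa<1/2$ and independent standard exponential variables $\xi_1,\xi_2$, define
$$
L_\kappa=\log(\kappa^{-1}-1),\qquad x_\kappa=e^{-\kappa L_\kappa},\qquad S_\kappa=\frac{\xi_1}{1-\kappa}+\frac{\xi_2}{1-2\kappa}-L_\kappa .
$$
Then $ES_\kappa=m(\kappa)$, and $S_\kappa$ has density
$$
h_\kappa(s)=\beta_\kappa^{-2}e^{-(1-2\kappa)s}a_\kappa(s),\qquad a_\kappa(s)=(1-x_\kappa e^{-\kappa s})_+ .
$$

**Lemma 2.** *If $EX^2<\infty$ and $0<\kappa<1/2$, then*
$$
D(t)^2\ge\beta_\kappa^2\,E\big[Q(t+S_\kappa)^2e^{-2\kappa S_\kappa}\big]. \tag{4}
$$
*Furthermore,*
$$
x_\kappa^2+\int_{\mathbb R}(e^{\kappa s}-x_\kappa)_+^2e^{-s}ds=\beta_\kappa^2. \tag{5}
$$

*Proof.* For $x,y\ge0$ and $0\le a<1$,
$$
(y-x)_+^2\ge ay^2-\frac a{1-a}x^2 .
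$$
Indeed, the right side is nonpositive if $y<x$, and otherwise the difference is $((1-a)y-x)^2/(1-a)$. Take $y=Q(t+s)$ and $a=a_\kappa(s)$, and integrate against $e^{-s}$. Since
$$
\int\frac{a_\kappa(s)}{1-a_\kappa(s)}e^{-s}ds=e^{L_\kappa}\frac{\kappa}{1-\kappa}=1,
$$
the term $x^2$ in (3) cancels, and (4) follows. For $y=e^{\kappa s}$ and $x=x_\kappa$, equality holds at every $s$, which gives (5). ∎

By Jensen's inequality, (4) implies
$$
\log D(t)\ge\log\beta_\kappa-\kappa m(\kappa)+E\log Q(t+S_\kappa). \tag{6}
$$

### Proof of Theorem 1

Let $S=S_\gamma$, $\varphi(t)=\log Q(t)-\gamma t$ and $I(t)=E\varphi(t+S)-\varphi(t)$. Choose $t_0$ with $Q(t_0-L_\gamma)>0$. By (6) and $\varphi(t)=o(t)$,
$$
\log\frac{D(t)}{\beta_\gamma Q(t)}\ge I(t),\qquad\int_{t_0}^TI(t)\,dt=E\int_0^S\{\varphi(T+u)-\varphi(t_0+u)\}\,du=o(T). \tag{7}
$$
This proves the first relation.

By the envelope theorem,
$$
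\frac{d}{dt}dev_\tau^2=e^tE(X-e_\tau)_+^2=\tau^{-1}\{dev_\tau^2-E(X-e_\tau)_-^2\}.
$$
Since $e_\tau\to\infty$, we have $E(X-e_\tau)_-^2\sim e_\tau^2$. Hence the $t$-derivative of $\log dev_\tau^2$ is $1-e_\tau^2/dev_\tau^2+o(1)$. Lemma 1 gives $\log dev_\tau^2=2\gamma t+o(t)$, and the second relation follows.

For the density, take $\max(c,0)<c'<\beta_\gamma$ and $B=\{D>c'Q\}$. If $B$ contains all large $t$, we are done. Otherwise we may assume $t_0\notin B$. Let $(t_1,t_2)$ be a component of $B\cap(t_0,T)$, so that $D(t_1)\le\beta_\gamma Q(t_1)$. If $t_2-t_1\le1$, then $I\le1/2$ on this component by (7) and Lemma 1. If $t_2-t_1>1$, the bound $Q(t_2+u)\le\sqrt2\beta_\gamma e^{(t_2-t_1+u)/2}Q(t_1)$ gives
$$
\int_{t_1}^{t_2}I(t)\,dt\le\gamma|m(\gamma)|(t_2-t_1)+E\int_0^{S_+}\log\frac{Q(t_2+u)}{Q(t_1)}\,du\le C(t_2-t_1).
$$
Outside $B$ we have $I\le-\varepsilon$, where $\varepsilon=\log(\beta_\gamma/c')$. Thus (7) yields $\underline{\mathrm{dens}}\,A_c\ge\varepsilon/(C+\varepsilon)$.

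Finally, if $Q(t)=e^{\gamma t}$ for $t\ge0$, then Lemma 2 gives $D(t)=\beta_\gamma Q(t)$ for $t\ge L_\gamma$. Adding the constant $\sqrt2N/\beta_\gamma$ to this risk leaves its deviatile unchanged and ensures $dev_\tau\le\beta_\gamma q_\tau$ at these levels. ∎

### Proof of Theorem 2

Constants in this proof depend only on $c$. If $X\le0$, then (2) follows from Lemma 1, so assume $M>0$. Put $\lambda=1-2\kappa$, $S=S_\kappa$ and $w(t)=Q(t)^2e^{-2\kappa t}$.

Let $V=0$ in case (a) and $V=\xi_1/(1-\kappa)$ in case (b). Then $T=S-V$ is independent of $V$, and $T=T'+\xi_2/\lambda$ with $T'$ independent of $\xi_2$. Set
$$
\varrho=Ee^{-2\kappa T}=\lambda Ee^{-2\kappa T'}.
$$
In case (b), $\varrho=\beta_\kappa^{-2}<1$. In case (a), $\beta_{0.11}^2=0.8093\ldots<c^2$ shows that $\kappa>0.11$, and therefore
$$
\varrho=\frac{1-\kappa}{(1+\kappa)c^2}<\frac{0.802}{0.81}<1 .
$$

Define, with oriented integrals,
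$$
z(t)=Ew(t+V),\qquad\Phi(t)=E\int_0^Tz(t+u)\,du=E\int_V^Sw(t+u)\,du,\qquad\Psi(t)=e^{2\kappa t}\Phi(t).
$$
By Fubini's theorem, $\Phi$ is locally absolutely continuous, and $\Phi'(t)=Ew(t+S)-z(t)$ almost everywhere.

*Growth at an arbitrary level.* Since $z(t)e^{2\kappa t}$ is nondecreasing,
$$
\int_0^bz(t+u)\,du\ge z(t)\frac{1-e^{-2\kappa b}}{2\kappa}\qquad\text{for every }b\in\mathbb R .
$$
Apply this with $b=T$ and with $b=T'$, and use the identity $\lambda E\int_{T'}^Tz(t+u)\,du=Ez(t+T)$. We obtain
$$
\Phi\ge\frac{1-\varrho}{2\kappa}z,\qquad
\lambda\Phi\ge Ez(t+T)+\frac{\lambda-\varrho}{2\kappa}z=\Phi'+\frac{1-\varrho}{2\kappa}z. \tag{8}
$$
In particular, $\Psi'\le\Psi$.

*Comparison with the deviatile.* The bound $\Pr(S>u)\le Ce^{-\lambda u}$ gives $\Psi\le CM$. Conversely, (8) gives $Ew(t+S)\le\lambda\Phi+z\le C\Phi$, while
$$
e^{2\kappa t}Ew(t+S)\ge\beta_\kappa^{-2}a_\kappa(0)M(t),\qquad a_\kappa(0)>0 .
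$$
Hence $\Psi\asymp M\asymp D^2$.

*Growth outside $A$.* In case (a), $q_\tau\le e^{\kappa t}\sqrt{z(t)}$. In case (b), the Cauchy–Schwarz inequality gives
$$
(1-\kappa)\mathrm{ES}_\tau\le E[Q(t+V)e^{-\kappa V}]\le e^{\kappa t}\sqrt{z(t)} .
$$
In both cases, therefore, $D\le\beta_\kappa e^{\kappa t}\sqrt z+\sqrt2N$ outside $A$. By (4), at almost every such level,
$$
\Psi'-2\kappa\Psi\le\beta_\kappa^{-2}D^2-e^{2\kappa t}z\le2\sqrt2\,\beta_\kappa^{-2}ND\le2\kappa C_1N\sqrt\Psi
$$
for a constant $C_1>0$.

Thus the logarithmic derivative of $\sqrt\Psi+C_1N$ is at most $\kappa$ outside $A$ and at most $1/2$ on $A$. Since $\sqrt\Psi+C_1N\asymp dev_\tau+N$, integration gives (2). ∎

### Proof of Theorem 3

Lemma 1 gives $q_p\le\sqrt2\,dev_p+2N$. Insert (2), take logarithms and divide by $t(p)$. This proves both bounds.

If $\gamma=1/2$, every risk in $\mathcal X$ of that order attains them. Otherwise let $\delta=(\gamma-\kappa)/(1/2-\kappa)<1$, $\lambda=1-2\kappa$ and $\kappa_j=\kappa j/(j+1)$. Divide $[0,\infty)$ into consecutive blocks of lengths $j=1,2,\dots$. Let $\log Q$ be continuous with $Q(0)=1$. In block $j$, give it slope $\kappa_j$ on an initial part of length $(1-\delta)j$ and slope $1/2$ on the rest. Then $X=Q(\xi)$, with $\xi$ standard exponential, is continuously distributed and has order $(1-\delta)\kappa+\delta/2=\gamma$.

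The function $Q(t)^2e^{-t}$ is nonincreasing, and each block multiplies it by at most $e^{-\lambda(1-\delta)}$. Hence $EX^2<\infty$, and $M\le CjQ^2$ on block $j$.

Let $\mathcal G$ consist of the points that lie in the initial part of some block $j$, at distance at least $\sqrt j$ from both ends of that part. This set has density $1-\delta$. For large $t\in\mathcal G$, take $x=x_{\kappa_j}Q(t)$ in (3) and split the integral at $s=\sqrt j$. By (5),
$$
D(t)^2\le\beta_{\kappa_j}^2Q(t)^2+e^{-\sqrt j}M(t+\sqrt j)\le\big(\beta_{\kappa_j}^2+Cje^{-\lambda\sqrt j}\big)Q(t)^2. \tag{9}
$$
Also, $\mathrm{ES}_\tau\ge(1-e^{-\sqrt j/2})Q(t)/(1-\kappa_j)$ and $N/Q(t)=o(1/j)$. The functions $\beta_\kappa$ in case (a) and $(1-\kappa)\beta_\kappa$ in case (b) have a positive derivative at $\kappa$, and $\kappa-\kappa_j\asymp1/j$. Therefore all large $t\in\mathcal G$ lie outside $A$, and $\overline{\mathrm{dens}}\,A\le\delta$. ∎

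### Proof of Theorem 4: the lower bound

The function $\Delta$ is nonincreasing, and $\Delta(c_0)=0$ by Theorem 1. It is thus enough to prove the asymptotic formula. In both halves of the proof we write
$$
\gamma=\gamma_0,\quad S=S_\gamma,\quad h=h_\gamma,\quad\mu=m'(\gamma),\quad\Omega=\frac{\sqrt{2\mu}}{\sigma^2},\quad r(t)=\log\frac{D(t)}{c_0Q(t)} .
$$
Then $ES=0$, $ES^2=\sigma^2$ and $K=\sqrt{\Omega/\gamma}\,\min_\theta\sqrt{\tan\theta}/\theta$.

Let $\mathcal Pf(t)=Ef(t+S)$ and $k(u)=E(S-u)_+-u_-$. The function $k$ is nonnegative, vanishes for $u\le-L_\gamma$, and satisfies $k(u)\asymp e^{-(1-2\gamma)u}$ for $u\ge0$. Moreover, with $\delta_s$ denoting a unit point mass,
$$
k''=h-\delta_0,\qquad\int k=\sigma^2/2. \tag{10}
$$

**Claim.** *Fix $H>\pi/\Omega$ and $0<b<K(H-\pi/\Omega)$. For all sufficiently large $R$, every $X\in\mathcal X$ and every $t_0$ with $Q(t_0)>0$, the set $B=\{r>-R^{-2}\}$ satisfies $|B\cap[t_0,t_0+RH]|\ge bR^{-1/2}$.*

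Given the claim, take $R^{-2}=(1-\eta)\log(c_0/c)$ with $0<\eta<1$. Then $B$ is eventually contained in $A_c$, so $\Delta(c)\ge(b/H)R^{-3/2}$ for $c$ near $c_0$. Since $\eta$ is arbitrary and $b/H$ can be taken arbitrarily close to $K$, the lower bound follows.

Suppose that the claim fails along a sequence $R\to\infty$, with $X$ and $t_0$ depending on $R$. Formula (3) commutes with translating and rescaling $Q$, so we may assume $t_0=0$ and normalize $Q$ freely. Along a subsequence, the measures $I\mapsto R^{1/2}|B\cap RI|$ on $[0,H]$ converge weakly to a measure $\nu$ of mass at most $b$.

For $1\le t\le RH$, let $\ell(t)$ be the distance from $t$ to the closed set $[0,t]\setminus B$. Then $\ell(t)\le bR^{-1/2}$, and
$$
\int_{t_1}^{t_2}\ell(t)\,dt\le\tfrac12\,|B\cap[t_1-1,t_2]|^2,\qquad1\le t_1<t_2\le RH. \tag{11}
$$
Since $Q$ is nondecreasing,
$$
r(t)\le-R^{-2}+\log\frac{D(t)}{D(t-\ell(t))}\le\frac{\ell(t)}2. \tag{12}
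$$

*Step 1: compactness.* Let $w(t)=Q(t)^2e^{-2\gamma t}$ and $Y(t)=\int w(t+u)k(u)\,du$. The properties of $k$ and the monotonicity of $Q$ give $Y\asymp e^{-2\gamma t}M$, with absolute constants. By (10), (4) and (12),
$$
Y''=\mathcal Pw-w\le c_0^{-2}e^{-2\gamma t}D^2(1-e^{-2r})\le C\ell Y .
$$
Thus $y(s)=RY'(Rs)/Y(Rs)$ satisfies $y'+y^2\le\Gamma'$ on $[1/R,H]$, where $\Gamma(s)=C\int_{1/R}^sR^2\ell(Ru)\,du$. By (11), $0\le\Gamma\le C_2$ uniformly in $R$.

The function $\tilde y=y-\Gamma$ is nonincreasing, and $\tilde y'\le-\tilde y^2/4$ wherever $|\tilde y|\ge2C_2$. Integrating $(1/\tilde y)'\ge1/4$ to the left or to the right of $s$ gives
$$
|\tilde y(s)|\le\max\Big\{2C_2,\ \frac4{s-1/R},\ \frac4{H-s}\Big\}.
$$
Hence the functions $\log Y(R\,\cdot)$ are uniformly Lipschitz on each compact interval $I\subset(0,H)$.

Take any $t_R\in RI$ and put $w_R(u)=w(t_R+u)/Y(t_R)$. We have $w\le CY$, and $Y(t_R+u)/Y(t_R)\to1$ locally uniformly in $u$. By Helly's theorem, a subsequence of $w_R$ converges almost everywhere to a bounded function $w_\infty$. The tail bound
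$$
\int_U^\infty w(t+u)k(u)\,du\le Ce^{-(1-2\gamma)U}Y(t+U),\qquad U\ge0,
$$
permits passage to the limit, so $\int w_\infty(s+u)k(u)\,du=1$ for all $s$. By (10), $\mathcal Pw_\infty=w_\infty$ almost everywhere.

By the theorem of Choquet and Deny (1960), a bounded continuous function $f$ with $f=Ef(\cdot+S)$ is constant when $S$ has a density. Applied to $\mathcal Pw_\infty$, it gives $w_\infty=2/\sigma^2$. Since $w_R(u)e^{2\gamma u}$ is monotone, the convergence is locally uniform. As $t_R$ was arbitrary, $w/Y\to2/\sigma^2$ uniformly on $RI$.

This has two consequences. First, after normalization and along a subsequence, the functions $\phi_R(s)=\frac12\log w(Rs)$ converge locally uniformly on $(0,H)$ to a locally Lipschitz function $\phi$.

Second, (4), Fatou's lemma and (12) give $r\to0$ uniformly on $RI$, for each such $I$. Hence $D(t_R+u)^2/D(t_R)^2\to e^{2\gamma u}$. These functions are concave in $e^u$, so their one-sided derivatives converge as well. Thus $(\log D)'\to\gamma$ uniformly on $RI$, and (12) improves to
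$$
r(t)\le-R^{-2}+(\gamma+o(1))\,\ell(t),\qquad t\in RI. \tag{13}
$$

*Step 2: the limiting inequality.* Fix $v\in\mathbb R$, and put $\kappa=\gamma+v/R$ and $\tilde S=\min(S_\kappa,\sqrt R)$. Then
$$
E\tilde S=m(\kappa)+o(R^{-2}),\quad Rm(\kappa)\to\mu v,\quad E\tilde S^2\to\sigma^2,\quad R^2\log(\beta_\kappa/c_0)\to\mu v^2/2 .
$$
Using $Q(t+S_\kappa)\ge Q(t+\tilde S)$ in (6), we get
$$
R^2r(Rs)\ge-\tfrac12\mu v^2+o(1)+R^2E\big[\phi_R(s+\tilde S/R)-\phi_R(s)\big]. \tag{14}
$$

Let $\omega\ge0$ be smooth with compact support in $(0,H)$. The integral of the last term of (14) against $\omega$ equals
$$
\int\phi_R(s)\,R^2E\big[\omega(s-\tilde S/R)-\omega(s)\big]\,ds\ \longrightarrow\ \int\phi\,\big(\tfrac12\sigma^2\omega''-\mu v\omega'\big).
$$
Next, apply (11) on the cells of a partition whose endpoints are not atoms of $\nu$, and let the mesh tend to zero. This gives
$$
\limsup_R\int\omega(s)R^2\ell(Rs)\,ds\le\tfrac12\sum_s\omega(s)\,\nu(\{s\})^2 .
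$$
Combining (13) and (14), we find that for every $v$, in the sense of distributions on $(0,H)$,
$$
\tfrac12\sigma^2\phi''+\mu v\phi'-\tfrac12\mu v^2+1\le\tfrac12\gamma\sum_s\nu(\{s\})^2\delta_s .
$$

Hence $\phi'$ has locally bounded variation. Its jump at $s$ is at most $\gamma\nu(\{s\})^2/\sigma^2$, and the singular continuous part of $\phi''$ is nonpositive. Taking the supremum over rational $v$ shows that the absolutely continuous part satisfies
$$
\tfrac12\sigma^2\phi''\le-1-\tfrac12\mu(\phi')^2\quad\text{almost everywhere}.
$$

*Step 3: the contradiction.* Introduce the Prüfer angle $\vartheta=\arctan(\sqrt{\mu/2}\,\phi')$. By Step 2, the continuous part of $d\vartheta$ is at most $-\Omega\,ds$, and $\tan\vartheta$ jumps at $s$ by at most $\Omega\gamma\nu(\{s\})^2/2$. The jump of $\vartheta$ is therefore at most
$$
2\arctan\frac{\Omega\gamma\,\nu(\{s\})^2}4\le\frac\Omega K\,\nu(\{s\}),
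$$
by the definition of $K$. Since $|\vartheta|<\pi/2$, we obtain $-\pi\le-\Omega H+\Omega b/K$. This contradicts the choice of $b$ and proves the claim. ∎

### Proof of Theorem 4: the construction

*Step 1: the profile.* Let $\theta$ attain the minimum defining $K$, and put $\Pi=2\theta/\Omega$. Let $\phi$ be the $\Pi$-periodic function with
$$
\phi(s)=\frac{\sigma^2}{\mu}\log\cos(\theta-\Omega s),\qquad0\le s\le\Pi .
$$
At multiples of $\Pi$, its derivative jumps by $J=2\sqrt{2/\mu}\tan\theta$. Elsewhere,
$$
\tfrac12\sigma^2\phi''+\tfrac12\mu(\phi')^2=-1. \tag{15}
$$
Below, $\phi''$ denotes this classical derivative, which extends to a Lipschitz function on $\mathbb R$. We have $\sigma^2J=4\tan\theta/\Omega=\gamma(K\Pi)^2$. Fix $b>K\Pi$, and then fix $\gamma'<\gamma$ with $\gamma'b^2>\sigma^2J$.

*Step 2: a correction at the corners.* The characteristic function of $S$ is
$$
\Xi(z)=\frac{(1-\gamma)(1-2\gamma)e^{-izL_\gamma}}{(1-\gamma-iz)(1-2\gamma-iz)} .
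$$
The function $\Xi-1$ has a double zero at $0$ and no other real zero, and it tends to $-1$ at infinity in horizontal strips. Choose $\alpha\in(0,1/4)$ so that it has no other zero in $|\mathrm{Im}\,z|\le\alpha$.

Since $\gamma'b^2>\sigma^2J$, we can choose $g(t)=g_0e^{-\alpha|t-t_*|}$ with $g_0>0$ such that
$$
G(t)=\tfrac12\gamma'b^2h(-t)-Jk(-t)-g(t)
$$
has zero integral and zero first moment. Let $\widehat G(z)=\int G(t)e^{-izt}dt$. On the strip $|\mathrm{Im}\,z|\le\alpha/2$ we have $\widehat G=O(|z|^{-2})$, because $G''$ is a measure that integrates $e^{\alpha|t|/2}$. Thus $\widehat G\,\Xi/(\Xi-1)$ is analytic and $O(|z|^{-4})$ on this strip.

Let $\zeta$ be the inverse Fourier transform of this function, minus $G$. Then $\widehat\zeta=\widehat G/(\Xi-1)$, and shifting the contour gives
$$
\mathcal P\zeta-\zeta=G,\qquad|\zeta(t)|+|\zeta'(t)|\le Ce^{-\alpha|t|/2}. \tag{16}
$$

*Step 3: the risk.* Fix $v\ge0$; a positive $v$ is needed only for Remark 1. For large $R$, put $t_j=jR\Pi$ for $j\in\mathbb Z$, $\ell=bR^{-1/2}$ and $\chi(u)=\gamma'u\,1_{[0,\ell)}(u)$. For $t\ge0$, define
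$$
\log Q(t)=\Big(\gamma+\frac vR\Big)t+\varphi(t),\qquad
\varphi(t)=\phi(t/R)+\frac1R\sum_j\zeta(t-t_j)-\sum_j\chi(t-t_j).
$$
The function $\varphi$ is bounded uniformly in $R$. The jumps of $\log Q$ are positive, and between them its slope is at least $\gamma-\gamma'-O(1/R)>0$. Hence $X=Q(\xi)$ belongs to $\mathcal X$ and has order $\gamma+v/R$.

*Step 4: verification.* Let $t>3$ lie outside the intervals $[t_j,t_j+\ell]$, and let $d=\min_j|t-t_j|$. All estimates below are uniform in such $t$. Put
$$
\kappa=\gamma+\frac{v+\phi'(t/R)}R,\qquad\psi(s)=\varphi(t+s)-\varphi(t)-\frac sR\phi'(t/R),
$$
so that $Q(t+s)=Q(t)e^{\kappa s+\psi(s)}$ for $s\ge-3$.

The terms involving $\phi$ contribute at most $Cs^2R^{-2}+C|s|R^{-1}1_{\{|s|\ge d\}}$ to $|\psi(s)|$. Those involving $\zeta$ contribute at most $CR^{-1}e^{-\alpha(d-|s|)/2}$. Since $\int\chi^2=O(R^{-3/2})$, it follows that
$$
\mathcal E:=\int_{-3}^\infty\psi(s)^2e^{-s/2}ds\le C\big(R^{-4}+R^{-3/2}e^{-\alpha d}\big). \tag{17}
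$$

Take $x=x_\kappa Q(t)$ in (3). As $L_\gamma<3$ and $\psi(-3)=o(1)$, the integrand vanishes for $s\le-3$. The function $u\mapsto(e^{\kappa s+u}-x_\kappa)_+^2$ has a locally Lipschitz derivative, and its second derivative is at most $4e^{2\kappa s+2u}$. For $s\ge-3$ and $u$ between $0$ and $\psi(s)$, this is at most $Ce^{s/2}$. Taylor's formula and (5) therefore give
$$
D(t)^2/Q(t)^2\le\beta_\kappa^2\{1+2E\psi(S_\kappa)\}+C\mathcal E. \tag{18}
$$

We have $|h_\kappa(s)-h(s)|\le CR^{-1}e^{-s/2}1_{\{s\ge-3\}}$ and $|\psi|/R\le R^{-9/4}+R^{1/4}\psi^2$. Also, $E\psi(S)=\mathcal P\varphi(t)-\varphi(t)$ because $ES=0$. Taking logarithms in (18) and using (17), we obtain
$$
r(t)\le\frac{\mu\{v+\phi'(t/R)\}^2}{2R^2}+\mathcal P\varphi(t)-\varphi(t)+C\big(R^{-9/4}+R^{-5/4}e^{-\alpha d}\big). \tag{19}
$$

It remains to compute $\mathcal P\varphi-\varphi$. By (10), the first term of $\varphi$ contributes
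$$
\frac{\sigma^2}{2R^2}\phi''(t/R)+\frac JR\sum_jk(t_j-t)+O(R^{-3}).
$$
By (16), the second term contributes $R^{-1}\sum_jG(t-t_j)$. The third term vanishes at $t$, and $h$ is Lipschitz with $|h'(s)|\le Ce^{-|s|/2}$, so it contributes
$$
-\frac{\gamma'b^2}{2R}\sum_jh(t_j-t)+O\big(R^{-3/2}e^{-\alpha d}\big).
$$
By the definition of $G$, the three sums add up to
$$
-R^{-1}\sum_jg(t-t_j)\le-g_0e^{-\alpha|t_*|}R^{-1}e^{-\alpha d}.
$$
For large $R$, this absorbs every error term containing $e^{-\alpha d}$. From (19) and (15), we conclude that
$$
R^2r(t)\le-1+\mu v\phi'(t/R)+\tfrac12\mu v^2+o(1),\qquad R\to\infty. \tag{20}
$$

The excluded intervals have density $(b/\Pi)R^{-3/2}$. Take $v=0$ and $R^{-2}=(1+\eta)\log(c_0/c)$ with $\eta>0$. For $c$ near $c_0$, (20) and $dev_\tau\sim D(t)$ show that $A_c$ is eventually contained in these intervals. Hence $\Delta(c)\le(b/\Pi)R^{-3/2}$. Since $\eta>0$ and $b>K\Pi$ are arbitrary, the theorem follows. ∎

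### Proof of Remark 1

Fix $v>0$ so small that the right side of (20) is at most $-1/2$ for large $R$. The resulting risk has order $\gamma_0+v/R$, and $\overline{\mathrm{dens}}\,A_c\le(b/\Pi)R^{-3/2}$ for every $c\ge c_0$. Fix $R$ so large that this is smaller than $v/R$. As $c\downarrow c_0$, the bound in Theorem 3 tends to $(v/R)/(1/2-\gamma_0)>v/R$, so it fails for this risk. ∎

### Proof of Theorem 5

Let $N_n^2=n^{-1}\sum_{i\le n}X_i^2$, which converges almost surely by the ergodic theorem. Apply (2) and Lemma 1 to the empirical distribution, with $\tau=1/2$ and $p=1-1/n$. This gives
$$
\max_{i\le n}X_i\le CN_n\,n^{\kappa+(1/2-\kappa)\widehat\delta_n}. \tag{21}
$$
Fix $\eta\in(0,1)$ and retain every $l$-th observation, where $l=\lceil n^{\eta/2}\rceil$. The probability that $\max_{i\le n}X_i<q_{1-n^{\eta-1}}$ is at most $(1-n^{\eta-1})^{\lfloor n/l\rfloor}$ plus $n$ times the mixing coefficient at lag $l-1$. Both terms are summable in $n$. By the Borel–Cantelli lemma, $\max_{i\le n}X_i\ge n^{\gamma-o(1)}$ almost surely, and (21) gives the first assertion.

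The second assertion is now immediate if $\delta=1$. Otherwise, use the notation of the proof of Theorem 3 and let $t\in\mathcal G\cap[\eta\log n,(1-\eta)\log n]$. Then $j\asymp\sqrt{\log n}$. With $x=x_{\kappa_j}Q(t)$, the empirical version of $D(t)^2$ is at most
$$
x^2+\frac{e^t}n\sum_{i\le n}(X_i-x)_+^2 .
$$
As in (9), the terms with $X_i>Q(t+\sqrt j)$ have total expectation $O(je^{-\lambda\sqrt j})Q(t)^2$. The rest of the expression has expectation at most $\beta_{\kappa_j}^2Q(t)^2$ and variance $O(n^{-\eta}e^{2\sqrt j})Q(t)^4$.

Moreover, $\widehat q_\tau/Q(t)=1+O_p(n^{-\eta/2})$, because $\widehat q_\tau$ is $Q$ evaluated at an exponential order statistic and $\log Q$ is Lipschitz. By Lemma 1 and the inequalities of Markov and Chebyshev,
$$
\widetilde{dev}_\tau/\widehat q_\tau\le\beta_{\kappa_j}+o_p(1/j),
$$
with probability bounds that are uniform over these $t$. Hence $\Pr(\widetilde{dev}_\tau>c\,\widehat q_\tau)\to0$ uniformly, and Fubini's theorem gives $\limsup_nE\widehat\delta_n\le\delta+2\eta$. Since $\eta$ is arbitrary, this and the first assertion imply $\widehat\delta_n\to\delta$ in probability. ∎
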